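\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\mathrm{KL}}

\title{Robust Nash Equilibrium via Brouwer's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider games with finitely many players, compact metrizable action spaces
and continuous utilities, in which an action is valued at its worst expected
utility, penalized by a statistical distance from a reference conjecture.
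\citet{formenti2026} proves that such a game has a Robust Nash Equilibrium
(R-NE), and hence a Self-Confirming Equilibrium under Model Misspecification
(SCEM), when the distances are continuous. His proof applies an extended-valued
maximum theorem and the Fan--Glicksberg theorem to an auxiliary game on spaces
of measures. We give a shorter proof whose only fixed point theorem is
Brouwer's. Each player makes a logit response of precision $n$ on a grid of at
most $n$ actions, and a one-line estimate shows that every limit point of the
resulting fixed points is an R-NE. Beyond the lower semicontinuity that every
statistical distance has, the proof needs continuity only in the reference
conjecture. A $2\times2$ example shows that this assumption cannot be dropped.
\end{abstract}

\section{Introduction}

This note concerns the existence of equilibrium in games whose players fear
that their conjectures about one another are misspecified.

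The steady states of recurrent play with partial feedback are described by the
self-confirming equilibrium of \citet{battigalli1987} and
\citet{fudenberg1993}. \citet{formenti2026} carries this notion over to players
with the preferences of \citet{cerreia2026}, and calls the result SCEM. For such
players a Nash equilibrium need not be self-confirming, so existence requires an
argument of its own. It rests on his Theorem~2.19: a game with compact
metrizable action spaces, continuous utilities and continuous statistical
distances has an R-NE. We reprove this theorem, under a weaker hypothesis on the
distances, by one application of Brouwer's theorem and one passage to the limit.
No result of \citet{formenti2026} is used in the proof.

The material is arranged in four parts.
\begin{itemize}
  \item Section~\ref{sec:lit} reviews the known routes to existence and says
  what we borrow from them.
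  \item Section~\ref{sec:prelim} states the four textbook facts on which the
  proof relies.
  \item Section~\ref{sec:main} defines the two equilibrium notions, states the
  theorem and its corollaries, and gives the counterexample.
  \item Appendix~\ref{app:A} proves the single auxiliary lemma, and
  Appendix~\ref{app:B} proves the theorem and its corollaries.
\end{itemize}

\subsection{Existence, from Finite to Compact Games}\label{sec:lit}

\subsubsection*{Robust Equilibria}

In an R-NE each action is evaluated by the variational criterion of
\citet{maccheroni2006}, centered at the true distribution of the opponents'
play. For finite games this is essentially the action-dependent risk-averse Nash
equilibrium of \citet{mazumdar2024}. They deduce its existence, for continuous
penalties that are convex in the first argument, from the existence theorem for
concave games. \citet{lanzetti2025} study a related notion, with ambiguity sets
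in place of penalties, by means of the theorems of Berge and Glicksberg.

The proof of \citet{formenti2026} has five steps. It shows that the robust value
of an action is continuous, through a version of Berge's theorem for
extended-valued objectives. It then forms a game whose pure strategies are
probability measures, verifies that the payoffs of this game are continuous, and
invokes the theorem of \citet{fan1952} and \citet{glicksberg1952}. A last
argument converts optimality of a mixed action into optimality of every point in
its support.

\subsubsection*{Fixed Points and Logit Responses}

Once the robust values are known to be continuous, the literature offers three
other ways to finish.
\begin{itemize}
  \item[(i)] One can apply the Fan--Glicksberg theorem directly to a best-reply
  correspondence, in the manner of \citet{mascolell1984}. This saves the
  auxiliary game. It still takes a closed-graph argument and a set-valued fixed
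  point theorem in infinite dimension.
  \item[(ii)] One can discretize, solve each finite game exactly, and take a
  limit. This is the usual elementary route to Glicksberg's theorem; see
  \citet{stein2010} for an outline, and \citet{khan2026} and \citet{peng2026}
  for recent variants. Robust values are not linear in the opponents' mixed
  actions, so the theorem of \citet{nash1951} does not apply as stated, and an
  existence theorem for the finite problems has to be supplied first.
  \item[(iii)] One can replace best replies by logit responses and let the noise
  vanish. This was done by \citet{mckelvey1995} for finite games and by
  \citet{lahkar2015} for a continuum of actions, where the logit fixed point
  lies in an infinite-dimensional space. Quantal responses to robust values
  appear in \citet{mazumdar2024}.
\end{itemize}

We take the grids from (ii) and the logit responses from (iii), and claim
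neither as new. The simplification comes from letting one index govern both. The
grid makes the fixed point problem finite-dimensional, and the logit rule makes
it single-valued, so Brouwer's theorem applies at once. An inferior action has
exponentially small weight while the grid grows only linearly, so a single limit
removes both approximations. No finite game is ever solved exactly. No payoff is
ever assigned to a player's own mixed action, and the condition on supports is
obtained directly.

\subsection{Mathematical Preliminaries and Notation}\label{sec:prelim}

For a nonempty compact metrizable space $X$, write $\Delta(X)$ for the Borel
probability measures on $X$ with the weak* topology. Thus $\mu_n\to\mu$ means
that $\int g\,d\mu_n\to\int g\,d\mu$ for all continuous $g\colon X\to\R$. A
point lies outside $\supp(\mu)$ exactly when it has an open neighborhood of
$\mu$-measure zero. The interval $[0,+\infty]$ carries its order topology. We
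use the following facts, in which $X$ and $Y$ are compact and metrizable.
\begin{itemize}
  \item[(F1)] $\Delta(X)$ is compact and metrizable
  \citep[Theorem~15.11]{aliprantis2006}.
  \item[(F2)] The map $(\mu,\nu)\mapsto\mu\otimes\nu$ from
  $\Delta(X)\times\Delta(Y)$ to $\Delta(X\times Y)$ is continuous
  \citep[Theorem~2.8]{billingsley1999}. By induction, the same holds for
  finitely many factors.
  \item[(F3)] If $\mu_n\to\mu$ and $N$ is open, then
  $\mu(N)\le\liminf_n\mu_n(N)$ \citep[Theorem~2.1]{billingsley1999}.
  \item[(F4)] A continuous map of a nonempty compact convex subset of $\R^d$
  into itself has a fixed point \citep{brouwer1911}.
\end{itemize}

\begin{definition}
A \emph{statistical distance} on $\Delta(X)$ is a jointly lower semicontinuous
function $c\colon\Delta(X)\times\Delta(X)\to[0,+\infty]$ that vanishes on the
diagonal and nowhere else.
\end{definition}

\section{Robust Nash Equilibrium via Logit Responses}\label{sec:main}

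The model and both equilibrium notions in this section are those of
\citet{formenti2026}.

\subsection{Games with Statistical Distances}

A \emph{game with statistical distances} $(G,c)$ consists of a finite set $I$ of
players and, for each $i\in I$:
\begin{itemize}
  \item a nonempty compact metrizable (equivalently, compact, Hausdorff and
  second countable) action space $A_i$;
  \item a continuous utility $u_i\colon A\to\R$, where $A:=\prod_{j\in I}A_j$;
  \item a statistical distance $c_i$ on $\Delta(A_{-i})$, where
  $A_{-i}:=\prod_{j\ne i}A_j$.
\end{itemize}
For a profile $\alpha\in\prod_{i}\Delta(A_i)$ we put
$\alpha_{-i}:=\bigotimes_{j\ne i}\alpha_j$. For $a\in A_i$ and
$p\in\Delta(A_{-i})$ we put $U_i(a,p):=\int u_i(a,\cdot)\,dp$. The \emph{robust
value} of $a$ at the reference conjecture $q\in\Delta(A_{-i})$ is
\begin{equation}\label{eq:w}
  w_i(a,q):=\min_{p\in\Delta(A_{-i})}\bigl\{U_i(a,p)+c_i(p,q)\bigr\}.
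\end{equation}
By Lemma~\ref{lem:cont}, the minimum is attained, and $w_i$ is bounded and
Borel.

\begin{definition}
A profile $\alpha^*$ is a \emph{Robust Nash Equilibrium} (R-NE) of $(G,c)$ if,
for each $i\in I$, every point of $\supp(\alpha_i^*)$ maximizes
$w_i(\cdot,\alpha^*_{-i})$ over $A_i$.
\end{definition}

A \emph{game with feedback and uncertainty attitudes} $(G,f,c,\mathcal J)$ gives
each player two more primitives. One is a Borel feedback function
$f_i\colon A\to M_i$ into a space of messages. The other assigns to every
nonempty compact set $Q\subseteq\Delta(A_{-i})$ a monotone functional $J_{i,Q}$
on the bounded Borel functions on $Q$, normalized so that it sends each constant
function to its value.

\begin{definition}
A profile $\alpha^*$ is a \emph{SCEM action profile} of $(G,f,c,\mathcal J)$ if
for each $i\in I$ and $a^*\in\supp(\alpha^*_i)$ there is a nonempty compact
$Q\subseteq\Delta(A_{-i})$ with two properties:
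\begin{enumerate}
  \item (Rationality) $a^*$ maximizes
  $a\mapsto J_{i,Q}\bigl(w_i(a,\cdot)|_Q\bigr)$ over $A_i$;
  \item (Confirmed Conjectures) the message $f_i(a^*,\cdot)$ has the same law
  under every $q\in Q$ as under $\alpha^*_{-i}$.
\end{enumerate}
\end{definition}

\subsection{Existence of R-NE and SCEM}

\begin{theorem}\label{th:main}
Let $(G,c)$ be a game with statistical distances. Suppose that
$c_i(p,\cdot)\colon\Delta(A_{-i})\to[0,+\infty]$ is continuous for every
$i\in I$ and $p\in\Delta(A_{-i})$, as is the case when every $c_i$ is
continuous. Then $(G,c)$ has an R-NE.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The idea is to confine each player to the first $n$ points of a dense sequence,
and to have her play each point with probability proportional to $e^{nw_i}$.
Brouwer's theorem yields a profile consistent with this rule. The grid points
that trail some other grid point by more than $\delta$ then have total mass at
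most $ne^{-n\delta}$, so they disappear in the limit.

Theorem~\ref{th:main} contains Theorem~2.19 of \citet{formenti2026}, including
the case of distances that take the value $+\infty$. It also gives the existence
of SCEM, which for continuous distances is his Corollary~2.21.

\begin{corollary}\label{cor:scem}
If $(G,c)$ satisfies the hypothesis of Theorem~\ref{th:main}, then
$(G,f,c,\mathcal J)$ has a SCEM action profile for every $f$ and $\mathcal J$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{example}
The hypothesis of Theorem~\ref{th:main} is strictly weaker than joint
continuity. Let $A_{-i}$ be finite, with at least two points, and let $c_i$ be
the Kullback--Leibler divergence
\[
  \KL(p\|q)=\sum_{x:\,p(x)>0}p(x)\log\frac{p(x)}{q(x)}.
\]
For fixed $p$ this is a continuous function of $q$ with values in $[0,+\infty]$.
It is not jointly continuous, since $\KL(p\|\delta_x)=+\infty$ for every
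$p\ne\delta_x$.
\end{example}

On infinite action spaces $\KL(p\|\cdot)$ need not be continuous. However, the
proof of Theorem~\ref{th:main} depends on the distances only through the
continuity of $w_i$. As \citet[Lemma~2.20]{formenti2026} observes, in the
entropic case this continuity can be read off a closed formula. His result for
that case therefore needs no more than Brouwer's theorem either.

\begin{corollary}\label{cor:kl}
If $c_i=\lambda_i\KL(\cdot\|\cdot)$ with $0<\lambda_i<+\infty$ for every
$i\in I$, then $(G,c)$ has an R-NE.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{A Failure of Existence under Lower Semicontinuity}

\citet[Section~2.4]{formenti2026} leaves open whether existence extends to
general lower semicontinuous distances. It does not, even when the distances are
continuous and convex in their first argument. The row player's payoffs below
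are taken from his Example~2.15.

\begin{example}\label{ex:none}
Let $A_1=\{H,T\}$ and $A_2=\{L,R\}$, with payoffs
\[
\begin{array}{c|cc}
   & L & R\\ \hline
 H & (1,0) & (0,1)\\
 T & (\tfrac12,1) & (\tfrac12,0)
\end{array}
\]
Identify a probability on $A_1$ with its mass on $H$, and a probability on $A_2$
with its mass on $L$. Put
\[
  c_1(p,q):=\theta(q)\,|p-q|,\qquad c_2(p,q):=|p-q|,
\]
where $\theta(\tfrac12):=\tfrac12$ and $\theta(q):=1$ for $q\ne\tfrac12$. Since
$\theta$ is positive and lower semicontinuous, both are statistical distances.
With $x:=\alpha_1(H)$ and $y:=\alpha_2(L)$, formula~\eqref{eq:w} gives
\[
  w_1(H,y)=\begin{cases}y,& y\ne\tfrac12,\\ \tfrac14,& y=\tfrac12,\end{cases}
  \qquad w_1(T,y)=\tfrac12,\qquad w_2(L,x)=1-x,\qquad w_2(R,x)=x.
\]
Player~1 strictly prefers $H$ if $y>\tfrac12$, and strictly prefers $T$
otherwise. An R-NE must therefore have $x\in\{0,1\}$. But $x=1$ forces $y=0$,
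which forces $x=0$. Likewise $x=0$ forces $y=1$, which forces $x=1$. Hence there
is no R-NE.

Now let $f_i(a_i,a_{-i}):=a_{-i}$. The Confirmed Conjectures condition then
allows only $Q=\{\alpha^*_{-i}\}$, for which Rationality is the R-NE condition.
So there is no SCEM action profile either.
\end{example}

\subsection{Conclusions}

For compact metrizable action spaces, continuous utilities and statistical
distances that are continuous in the reference conjecture, existence of R-NE and
SCEM follows from Brouwer's theorem and basic facts about weak* convergence. One
should not expect to do with a weaker tool, because Theorem~\ref{th:main}
contains Nash's theorem: in a finite game, the distances
$c_i(p,q)=(1+\|u_i\|_\infty)\|p-q\|_1$ give $w_i=U_i$. Example~\ref{ex:none}
shows that some hypothesis beyond lower semicontinuity is needed, and
Corollary~\ref{cor:kl} shows that ours is not the only possible one. We do not
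characterize the distances for which an R-NE always exists.

\appendix

\section{Continuity of the Robust Value}\label{app:A}

The following is the standard semicontinuity argument for a minimum over a fixed
compact set. Infinite values of $c_i$ need no separate treatment.

\begin{lemma}\label{lem:cont}
In any game with statistical distances, the minimum in~\eqref{eq:w} is attained,
and $w_i$ is bounded and lower semicontinuous on $A_i\times\Delta(A_{-i})$. If
$c_i(p,\cdot)$ is continuous for every $p$, then $w_i$ is continuous.
\end{lemma}

\begin{proof}
By (F2), $U_i(a,p)=\int u_i\,d(\delta_a\otimes p)$ is jointly continuous. Hence
$F(a,q,p):=U_i(a,p)+c_i(p,q)$ is lower semicontinuous on a space that is compact
by (F1), and its minimum over $p$ is attained. Since $c_i\ge0$ and $c_i(q,q)=0$,
we have $|w_i|\le\|u_i\|_\infty$.

Let $t\in\R$. The set $\{w_i\le t\}$ is the projection of the compact set
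$\{F\le t\}$, so it is closed. If each $c_i(p,\cdot)$ is continuous, then
$\{w_i<t\}=\bigcup_p\{F(\cdot,\cdot,p)<t\}$ is a union of open sets, so it is
open.
\end{proof}

\section{Proofs}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:cont}, every $w_i$ is continuous. Nothing else about $u_i$ or
$c_i$ is used below. Fix a dense sequence in each $A_i$, with repetitions
allowed, and let $D_i^n$ be the set of its first $n$ terms.

\medskip
\noindent\emph{Step 1: A logit fixed point on each grid.}

Consider the equations
\[
  \alpha_i(\{a\})
  =\frac{e^{\,n\,w_i(a,\alpha_{-i})}}
        {\sum_{b\in D_i^n}e^{\,n\,w_i(b,\alpha_{-i})}},
  \qquad i\in I,\quad a\in D_i^n.
\]
The right-hand sides define a continuous map of $\prod_i\Delta(D_i^n)$, a
product of finite-dimensional simplices, into itself. By (F4) there is a
solution $\alpha^n$. Keeping a single term of the denominator gives
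\begin{equation}\label{eq:key}
  \alpha_i^n(\{a\})\le
  e^{-n\,[\,w_i(b,\alpha^n_{-i})-w_i(a,\alpha^n_{-i})\,]}
  \qquad\text{for all } a,b\in D_i^n.
\end{equation}

\noindent\emph{Step 2: Every limit point is an R-NE.}

By (F1), $\alpha^n$ converges to some profile $\alpha^*$ along a subsequence, to
which we restrict $n$ from now on. By (F2), $\alpha^n_{-i}\to\alpha^*_{-i}$.

Suppose that $a\in A_i$ does not maximize $w_i(\cdot,\alpha^*_{-i})$. By density
and continuity, there are $b\in\bigcup_nD_i^n$ and $\delta>0$ with
$w_i(b,\alpha^*_{-i})-w_i(a,\alpha^*_{-i})>\delta$. By joint continuity, $a$ has
an open neighborhood $N$ such that, for all large $n$,
\[
  w_i(b,\alpha^n_{-i})-w_i(a',\alpha^n_{-i})>\delta
  \qquad\text{for every } a'\in N.
\]
For large $n$ we also have $b\in D_i^n$. Summing~\eqref{eq:key} over the at most
$n$ points of $N\cap D_i^n$ and applying (F3), we obtain
\[
  \alpha_i^*(N)\le\liminf_n\alpha_i^n(N)\le\lim_n\,ne^{-n\delta}=0.
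\]
Hence $a\notin\supp(\alpha_i^*)$, and so $\alpha^*$ is an R-NE.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scem}]
Let $\alpha^*$ be an R-NE. Following \citet[Theorem~2.17]{formenti2026}, take
$Q:=\{\alpha^*_{-i}\}$ for every action in $\supp(\alpha_i^*)$. This conjecture
is correct, hence confirmed. Every function on a singleton is constant, so
normalization gives $J_{i,Q}(w_i(a,\cdot)|_Q)=w_i(a,\alpha^*_{-i})$. Rationality
is therefore the R-NE condition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
For a bounded Borel function $k$ and a probability $q$ on a Polish space,
\[
  \min_p\Bigl\{\int k\,dp+\KL(p\|q)\Bigr\}=-\log\int e^{-k}\,dq
\]
\citep[Proposition~1.4.2]{dupuis1997}. Taking $k=u_i(a,\cdot)/\lambda_i$ gives
\[
  w_i(a,q)=-\lambda_i\log\int e^{-u_i/\lambda_i}\,d(\delta_a\otimes q),
\]
which is continuous by (F2). Steps~1 and~2 above now apply.
\end{proof}

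\end{document}
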